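# The Input-Output Cost of Functional Broadcast Repair of Multiple Partial Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data the helper nodes must read when $r$ partially failed nodes of an $n$-node storage system are repaired by broadcast. Each node stores $\alpha$ packets, any $k$ nodes recover the file, and each of $d$ helpers broadcasts $\beta$ packets. A faulty node keeps an adversarially chosen fraction $\rho$ of its packets. We assume that $r$ divides $k$, that $k\ge 2r$, and that the positions read do not depend on the file. For full failures with $r=1$ and $d=n-1$, the optimal storage-bandwidth trade-off is known to be attainable by reading only the $\beta$ transmitted packets. We show that partial failures behave differently. At every corner of the optimal curve except the minimum-storage point, any code, linear or not, needs a reading budget of at least $\rho\alpha+\beta$ packets per helper. Linear codes meet this bound for all $n,d,r$ when $\rho\ge1/2$, and for all $\rho$ when $r=1$ and $d=n-1$. When helpers read a fixed fraction $p$ of their content and $\alpha/\beta$ is large, we determine the capacity to within $O(r\beta)$, except at a discrete set of values of $p$. It follows a staircase in $p$. For $r=1$ and $d=n-1$ we also find the exact trade-off for helpers that read only what they send. All the codes support an unlimited number of repair rounds over a fixed, sufficiently large field.

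## I. Introduction

A storage node often loses only part of its content, and the surviving part can reduce the traffic needed for repair. Mital, Kralevska, Ling and Gündüz [1] quantified this saving for a wireless system in which $r$ faulty nodes hear the same broadcasts. They derived the optimal trade-off between storage and repair bandwidth under functional repair, where a repaired node need not regain its former content. Like the curve of Dimakis *et al.* [2], it runs from a minimum-storage (MSR) point to a minimum-bandwidth (MBR) point.

### A. Bandwidth vs input-output cost

The *input-output cost* of a scheme is the number of packets that a helper reads to form its broadcast. A low input-output cost is one of the advantages put forward for the codes of [1], in which each helper combines a small random sample of its packets. Experiments with full failures support this, and the same sampling rule is proposed for partial failures.

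We ask how low this cost can be. Partial failures create an obstacle that full failures do not. A helper may later become faulty and keep exactly the packets from which it computed an earlier broadcast. Its surviving data then duplicates information held elsewhere, whereas the cut-set bound counts the two separately. To avoid this, a helper must read more packets than can survive a failure. Thus, the lighter the failures, the larger the fraction of each helper that must be read.

### B. Related work

Broadcast repair was studied for partial failures in [3] and for full failures in [4]. The closely related centralized model is treated in [5]. Wu [6] showed that a fixed field suffices for unlimited functional repair.

For full failures, Hollmann [7] attained the optimal curve with input-output cost $\beta$ when $r=1$ and $k=d=n-1$. Gao and Shum extended this to all $k$ with $d=n-1$ [8], and to smaller $d$ when the code selects the helpers [9]. The MSR point with several full failures and selected helpers is treated in [10]. We use the packet-level graphs of [8] and the recency rule of [9].

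The closest lower bound is due to Prakash, Abdrashitov and Médard [11]; see also [12]. In their model, a cluster of $m$ units plays the role of a node. They observed that using surviving local units increases the traffic inside the helper clusters. If one unit fails and the other $m-1$ are used, their bound says that, at the non-MSR corners, every unit of a helper cluster must supply $\beta$ symbols. The total is $\beta/(1-\rho)$, where $\rho=1-1/m$, and tightness is supported by simulation. Our lower bounds develop the same effect for arbitrary packet erasures and arbitrary read sets. At the MBR point, $\beta/(1-\rho)$ equals $r\alpha/d$, while our bound exceeds $\rho\alpha$.

**Table I.** Input-output cost at the non-MSR corners of the optimal curve.

| Failures | Parameters | Cost | Ref. |
|---|---|---|---|
| $\rho=0$ | $r=1,\ k=d=n-1$ | $\beta$ | [7] |
| $\rho=0$ | $r=1,\ d=n-1$ | $\beta$ | [8] |
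| $\rho=0$ | $r=1$, selected helpers | $\beta$ | [9] |
| $0<\rho<1$ | $r=1,\ d=n-1$ | $\rho\alpha+\beta$, optimal | Theorem 1 |
| $1/2\le\rho<1$ | all $n,d$, and $r\mid k$ | $\rho\alpha+\beta$, optimal | Theorem 1 |

### C. Our contributions

For $r\mid k$, $k\ge2r$ and worst-case erasures, we prove the following.

1. At the non-MSR corners, the input-output cost is at least $\rho\alpha+\beta$. This is attained in the cases of Table I, and for any fixed $\rho>0$ when $\alpha/\beta$ is large enough (Theorem 1).
2. If helpers read a fixed fraction $p$ of their content, the capacity is governed by the integer part of $\ln(1-\rho)/\ln(1-p)$. We determine it to within $O(r\beta)$ when this ratio is not an integer and $\alpha/\beta$ is large (Theorem 2).
3. For $r=1$ and $d=n-1$, we find the exact capacity at input-output cost $\beta$. The case $\rho=0$ recovers the trade-off achieved in [8] (Theorem 3).
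4. If helpers read at most a fraction $\rho r/(k-r)$ of their content, no code improves on a single straight line through the MSR point (Theorem 4).

Section II describes the model, and Section III states the theorems. Section IV gives the codes. Section V discusses the consequences, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

A packet is a symbol of $\mathbb F_q$. A file of $M$ packets is stored on $n$ nodes, each with $\alpha$ packet positions. We write $[m]=\{1,\dots,m\}$ and $z^+=\max\{z,0\}$. Throughout, $k\le d\le n-r$, and $g=k/r\ge2$ is an integer.

In each round, an adversary chooses $r$ faulty nodes and $d$ helpers among the other nodes. It erases any $a=(1-\rho)\alpha$ positions of each faulty node, leaving $\alpha_1=\rho\alpha$ *survivors*. Each helper reads at most $L$ of its packets and broadcasts $\beta$ packets computed from them. Each faulty node then computes $\alpha$ new packets from its survivors and the broadcasts. As in [1], the other nodes keep their content. After any number of rounds, any $k$ nodes must determine the file.

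The *history* is the sequence of the adversary's choices, including those of the current round. The positions read, the repair maps and the decoders may depend arbitrarily on the history. The maps need not be linear. The positions read do not depend on the file.

The *capacity* $C(L)$ is the supremum of $M/\xi$ over all positive integers $\xi$ and all codes with parameters $(\xi\alpha,\xi\beta,\xi L)$ and the same $\rho$.

**Table II.** Notation.

| Symbol | Meaning |
|---|---|
| $L$ | Input-output cost per helper |
| $\alpha_1,\ a$ | Numbers of surviving and erased packets in a faulty node |
| $g$ | $k/r$ |
| $\sigma$ | $(d-k+r)/r$, which is at least $1$ |
| $\theta$ | $a-\sigma\beta$ |

For $x\ge0$, define

$$M(x)=r\sum_{v=0}^{g-1}\min\{\alpha,\ \alpha_1+\sigma\beta+(v\beta-x)^+\}=k\alpha-r\sum_{v=0}^{g-1}\big(\theta-(v\beta-x)^+\big)^+.\tag{1}$$

The cut-set bound of [1] is $M^*=M(0)$. The corners of its curve are at $\theta=0,\beta,\dots,(g-1)\beta$. The first is the MSR point and the last is the MBR point. We assume $\theta\ge0$, so that $a\ge\beta$.

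### A. Packet flow graph

A rule for choosing the positions read, together with a history, defines a directed acyclic graph. Its vertices are the $n\alpha$ initial packets, the broadcast packets, and the packets written by faulty nodes. A broadcast packet has an edge from every packet that its sender read in that round. A written packet has an edge from every survivor of its node and from every packet broadcast in that round.

In *help-by-transfer* repair, $L=\beta$ and helpers forward the packets they read. We then omit the broadcast vertices and draw the edges directly from the packets read.

For a set $K$ of $k$ nodes, a *cut* is a set of vertices that meets every path from an initial packet to a current packet of $K$.

**Proposition 1.** Fix a rule for choosing the positions read. Suppose that every cut has at least $M$ vertices, for every history and every $K$. Then there is a linear code with this rule and file size $M$ whenever $q>2M\binom{n\alpha}{M}$.

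This is a standard argument, in the manner of [6], [8]. A proof is in Appendix A.

## III. Storage-Bandwidth Trade-off with Limited Reading

Take $n=3$, $k=d=2$, $r=1$, $\alpha=4$, $\beta=1$ and $\rho=1/2$. This is an MBR point, with $M^*=7$. Suppose that $L=2$. First node 1 is repaired. Then node 2 becomes faulty and keeps the two packets it has just read. The new contents of nodes 1 and 2 are determined by their four survivors and the two broadcasts of node 3. Hence $M\le6$. To store seven packets, a helper must be allowed to read three packets in order to send one.

**Theorem 1.** Let $0<\rho<1$ and $\theta>0$, and put

$$L^*=\rho\alpha+\min\{\beta,\theta\}.$$

If $L<L^*$, then $C(L)<M^*$. Conversely, $C(L^*)=M^*$, attained by linear codes, in each of the following cases:

- (i) $L^*\ge\max\{3\beta,\alpha/2\}$;
- (ii) $\alpha/\beta$ is at least a constant that depends only on $\rho$;
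- (iii) $r=1$, $d=n-1$ and $\theta\ge\beta$.

*Proof.* See Appendices B and D, and Section IV-D for case (iii). ∎

**Corollary 1.** If $1/2\le\rho<1$, the minimum input-output cost at every non-MSR corner is exactly $\rho\alpha+\beta$. If $3/4\le\rho<1$, it is exactly $L^*$ at every point of the curve with $\theta>0$.

*Proof.* In the first case $\theta\ge\beta$, so $\alpha_1\ge a\ge2\beta$. In the second, $\alpha_1\ge3a\ge3\beta$. Condition (i) holds in both. ∎

The next theorem gives the price of reading less.

**Theorem 2.** Fix $\rho,p\in(0,1)$ such that $\ln(1-\rho)/\ln(1-p)$ is not an integer, and let $\kappa$ be its integer part. There are constants $A$ and $B$, depending only on $\rho$ and $p$, such that

$$M(\kappa\beta)\le C(p\alpha)\le M(\kappa\beta)+Br\beta\qquad\text{whenever }\alpha\ge A\beta.$$

If $\kappa\le1$, one can take $B=0$.

*Proof.* See Appendices B and D. ∎

By (1), $M(\kappa\beta)=M^*-\kappa r\theta$ when $\theta\le(g-\kappa)\beta$. Thus, for $\theta\gg\beta$, the capacity is close to a staircase in $p$, with steps of height $r\theta$ at $p=1-(1-\rho)^{1/j}$, $j=1,2,\dots$.

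**Theorem 3.** Let $r=1$, $d=n-1$ and $0\le\rho<1$. Then

$$C(\beta)=M(\alpha_1)=\sum_{v=0}^{k-1}\min\big\{\alpha,\ (d-k+1)\beta+\max\{\rho\alpha,\ v\beta\}\big\}.\tag{2}$$

For all integer parameters with $\theta\ge 0$, a linear help-by-transfer code attains this value with $\xi=1$.

*Proof.* See Appendices B and E. ∎

The cut-set bound is (2) with $\rho\alpha+v\beta$ in place of $\max\{\rho\alpha,v\beta\}$. Under help-by-transfer, a node is credited with its survivors or with its earlier transmissions, whichever is larger, instead of with both.

**Theorem 4.** If $L\le\rho\alpha/(g-1)$, then $C(L)\le k(\rho\alpha+\sigma\beta)$. Equality holds if, in addition, $L\ge2\beta$ and $\alpha\ge2k\beta$.

*Proof.* See Appendices B and D. ∎

For a fixed file size, this is the straight line from the MSR point to the point $\beta=0$, at which every node repairs itself from local redundancy.

**Remark 1.** A weaker obstruction persists for random erasures. Let $\theta\ge\beta$ and $M=M^*$, and let the erased sets be independent and uniformly random. There is a fixed schedule of at most $g$ rounds after which some $k$ nodes fail to determine the file with probability at least $1-(1-\rho)L/\beta$. This is the counterpart of the bound in [11], and it is proved in Appendix B.

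## IV. Code Construction

By Proposition 1, it is enough to choose the positions read and to bound the size of every cut.

### A. Structure of a cut

Fix a history, a set $K$ and a cut $\Gamma$. A vertex is *live* if some path from it to a current packet of $K$ avoids $\Gamma$, endpoints included. No initial packet is live. Every in-neighbour of a live vertex is either live or in $\Gamma$.

A node *enters* in the first round in which it writes a live packet. Let $X$ consist of the first $k$ nodes to enter, with ties broken arbitrarily. If fewer than $k$ nodes enter, let $X$ consist of all of them. Choose a set $T\subseteq K$ of $k-|X|$ nodes that never enter.

No packet stored by a node before it enters is live. This gives three facts.

- **F1.** All current packets of the nodes in $T$ lie in $\Gamma$.
- **F2.** The survivors of a node in the round in which it enters lie in $\Gamma$.
- **F3.** Suppose that a live packet is written in some round, and that a helper of this round has not yet entered. Then $\Gamma$ contains all the packets that this helper broadcast in the round, or all the packets that it read. Under help-by-transfer, the latter holds.

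### B. Construction for general $n$, $d$ and $r$

For each $r$-set $G$ of nodes, fix a set $N_G\subseteq[\alpha]$ of size $\alpha-L$. Whenever $G$ is the faulty set, every helper reads the positions outside $N_G$. Let $I_v$ be the largest size of an intersection of $v$ sets $N_G$ with distinct indices, and put $I_0=\alpha$.

#### 1) Conditions on the read sets

Let $a=\delta_0\ge\delta_1\ge\dots\ge\delta_k\ge0$, and put $\omega_v=\min\{\beta,\delta_{v-1}\}$. We require the following for $1\le v\le k$.

- **R1.** $\delta_{v-1}-\delta_v\le\beta$.
- **R2.** $\delta_v\ge\min\{a,I_v\}$.
- **R3.** $\omega_1+\dots+\omega_v\le\alpha-I_v$.

#### 2) Reconstruction

**Lemma 1.** Under R1–R3, every cut satisfies

$$|\Gamma|\ge k\alpha-r\sum_{v=0}^{g-1}(\delta_v-\sigma\beta)^+.$$

*Proof.* See Appendix C. ∎

#### 3) Choice of the read sets

As in [1], the positions are sampled at random. Here they are sampled once for each faulty set and then kept for the lifetime of the system.

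**Lemma 2.** Let $\tau=1-L/\alpha$, $\Lambda>1$ and $c=\log_\Lambda\big(2\binom nr\big)$. The sets $N_G$ can be chosen so that

$$I_v\le\alpha(\Lambda\tau)^v+c\qquad(1\le v\le k).$$

*Proof.* Choose the $N=\binom nr$ sets independently and uniformly among the sets of size $\tau\alpha$. Let $Z$ be the size of the intersection of $v$ given ones. Any $t$ given positions lie in this intersection with probability at most $\tau^{vt}$. Using $z-1\le z\ln z$ with $z=\Lambda^v$, we get

$$\mathbb E\,\Lambda^{vZ}=\sum_t(\Lambda^v-1)^t\,\mathbb E\binom Zt\le\big(1+(\Lambda^v-1)\tau^v\big)^\alpha\le\Lambda^{v\alpha(\Lambda\tau)^v}.$$

By Markov's inequality, $Z>\alpha(\Lambda\tau)^v+c$ has probability at most $\Lambda^{-vc}=(2N)^{-v}$. Finally, $\sum_{v\ge1}\binom Nv(2N)^{-v}\le\exp(1/2)-1<1$. ∎

### C. Help-by-transfer construction for $r=1$ and $d=n-1$

Split $[\alpha]$ into $\beta$ *lanes* whose sizes differ by at most one. In each lane we run the recency rule of [9].

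Each position of the lane is either free or held by one node, and initially all are free. A faulty node keeps the position it holds, if it has one. Otherwise it takes a free position or, if there is none, the position of the holder whose last failure is oldest. Every helper sends its own packet in the position now held by the faulty node.

In a lane of size $m$, the holders are always the $m$ most recently failed nodes, or all failed nodes if there are fewer. A node loses its position only by dropping out of this set. This gives the following property.

- **P.** Suppose that rounds $t'<t$ have different faulty nodes $i'$ and $i$ and use the same position of the lane. Then at least $m$ distinct nodes other than $i'$ fail in rounds $t'+1,\dots,t$.

Appendix E shows that every cut has at least $M(\alpha_1)$ vertices.

### D. Optimal curve for $r=1$ and $d=n-1$

We now prove case (iii) of Theorem 1. We stack an MDS code and a full-failure code, an idea used for clusters in [11]. Split the file into two parts.

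- The first part has $k\alpha_1$ packets. It is encoded by $\alpha_1$ copies of an $[n,k]$ MDS code into $Z_1,\dots,Z_n\in\mathbb F_q^{\alpha_1}$.
- The second part is encoded by the code of Theorem 3 with node size $a$ and no survivors. Let $Y_i\in\mathbb F_q^a$ be the current content of node $i$ in this inner code.

Let $\mathbf G$ be a systematic $\alpha\times\alpha_1$ MDS generator matrix. Node $i$ stores

$$\mathbf G(Z_i+U_i)+(0,Y_i),$$

where $U_i$ is a linear function of the second part, determined by the history and initially zero.

A helper reads its first $\alpha_1$ packets and $\beta$ further packets. From these it computes the $\beta$ entries of $Y_i$ required by the inner code. A faulty node multiplies its survivors by the inverse of the corresponding square submatrix of $\mathbf G$. The result is $Z_i+U_i'$, where $U_i'$ is again a linear function of the second part. The node obtains a new $Y_i$ from the broadcasts and re-encodes.

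Any $k$ nodes reveal their $Y_i$, and hence the second part and the $U_i$. They then reveal their $Z_i$, and hence the first part. The file size is $k\alpha_1+\sum_{v<k}\min\{a,(\sigma+v)\beta\}=M^*$, and $L=\alpha_1+\beta$. ∎

## V. Results and Discussion

### A. Input-output cost

At the corner with index $\bar j\in[g]$, the partial-repair scheme of [1] has

$$\alpha=(d-(\bar j-1)r)\xi,\qquad\beta=(1-\rho)r\xi,\qquad L=(1-\rho)(r+e)\xi,$$

where the tuning parameter $e$ is introduced with the range $0\le e\le d-\bar jr$. For $\bar j<g$, Theorem 1 shows that attaining the curve against worst-case erasures requires

$$e\ge\frac{\rho}{1-\rho}\,\big(d-(\bar j-1)r\big).$$

When $\rho\ge1/2$, no value in that range is large enough. For $e=0$, Remark 1 gives a failure probability of at least $\rho$ even with random erasures. The trade-off curve of [1] is not in question, but for light failures its non-MSR corners require much more reading than transmitting.

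For example, at the MBR point with $k=8$, $d=10$ and $r=2$, the minimum cost is $6\beta$ for $\rho=0.5$ and $46\beta$ for $\rho=0.9$. These amounts are $60\%$ and $92\%$ of a node.

### B. Trade-off curve

Fix the file size and the storage of the MBR point, and restrict helpers to $L\le\rho\alpha/(g-1)$. By Theorem 4, the bandwidth must grow by a factor of at least

$$\frac{2d-k+r}{2(d-k+r)}.$$

This factor is $1.75$ in the example above. For $d=k$ it is $(g+1)/2$, which is unbounded.

### C. Subpacketization

For fixed $\rho$, the codes in cases (i) and (ii) of Theorem 1 need only $\beta=\Omega(r\log n)$ and $\alpha=\Omega(kr\log n)$; see Appendix D. At a corner, $O(dr\log n)$ packets per node therefore suffice. The codes of Sections IV-C and IV-D need no additional splitting. We have not tried to reduce the field size in Proposition 1.

## VI. Conclusions

Surviving data reduces the repair bandwidth, but obtaining the full reduction away from the MSR point forces helpers to read more than a faulty node retains. For $r\mid k$, $k\ge 2r$ and worst-case erasures, we determined this cost at every non-MSR corner when $\rho\ge1/2$, and also when $r=1$ and $d=n-1$. We also found the capacity for smaller reading budgets, exactly or to within $O(r\beta)$, in the regimes of Theorems 2–4.

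We have not determined the minimum cost outside cases (i)–(iii) of Theorem 1, or when $r\nmid k$. Our faulty nodes read all their survivors, and limiting this local reading is a further open problem.

## References

[1] N. Mital, K. Kralevska, C. Ling and D. Gündüz, "Functional broadcast repair of multiple partial failures in wireless distributed storage systems," arXiv:2111.07884.

[2] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[3] M. Gerami, M. Xiao and M. Skoglund, "Partial repair for wireless caching networks with broadcast channels," *IEEE Wireless Commun. Lett.*, 2015.

[4] P. Hu, C. W. Sung and T. H. Chan, "Broadcast repair for wireless distributed storage systems," arXiv:1603.00154.

[5] M. Zorgui and Z. Wang, "Centralized multi-node repair regenerating codes," arXiv:1706.05431.

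[6] Y. Wu, "Existence and construction of capacity-achieving network codes for distributed storage," *IEEE J. Sel. Areas Commun.*, 2010.

[7] H. D. L. Hollmann, "A family of optimal linear functional-repair regenerating storage codes," *Entropy*, 2025.

[8] M. Gao and K. W. Shum, "Regenerating codes with minimal disk I/O cost achieving optimal tradeoff between storage and repair bandwidth," arXiv:2601.09300.

[9] M. Gao and K. W. Shum, "Access-optimal functional-repair regenerating codes," arXiv:2612.12948.

[10] "Access-optimal centralized functional repair at the MSMR point," arXiv:2612.38408.

[11] N. Prakash, V. Abdrashitov and M. Médard, "The storage vs repair-bandwidth trade-off for clustered storage systems," arXiv:1701.04909.

[12] V. Abdrashitov, N. Prakash and M. Médard, "The storage vs repair bandwidth trade-off for multiple failures in clustered storage networks," arXiv:1708.05474.

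## VII. Appendix

### A. Proof of Proposition 1

Call a set of $M$ current packets *linked* if its elements are the ends of $M$ vertex-disjoint paths from initial packets. By Menger's theorem, the current packets of any $k$ nodes contain a linked set. It therefore suffices to keep the coding vectors of every linked set linearly independent. Initially, an $[n\alpha,M]$ MDS code does this.

Consider a new round, and regard the coefficients on its edges as indeterminates. Let $Y$ be linked after the round. Truncate each of its paths at the last vertex created before the round. These last vertices were current just before the round, and they form a linked set $Y'$.

Set the coefficients of the new edges on the paths to one, and all other new coefficients to zero. Then $Y$ has the coding vectors of $Y'$, which are independent. Hence the determinant of $Y$ is a nonzero polynomial, of degree at most $2M$. The product of these polynomials over all linked $Y$ has degree less than $q$, so it is nonzero for some coefficients in $\mathbb F_q$. ∎

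### B. Proofs of the upper bounds

**Lemma 3.** Let $\delta_0,\dots,\delta_{g-1}$ be real numbers. Suppose that for each $v<g$ and all $R_1,\dots,R_v\subseteq[\alpha]$ of size at most $L$, some $J\subseteq[v]$ satisfies

$$\min\Big\{a,\ \alpha-\Big|\bigcup_{j\in J}R_j\Big|\Big\}-(v-|J|)\beta\ge\delta_v.\tag{3}$$

Then every code satisfies $M\le k\alpha-r\sum_{v=0}^{u-1}(\delta_v-\sigma\beta)$ for $0\le u\le g$.

*Proof.* Partition $d+r$ nodes into groups $G_1,\dots,G_u$ of size $r$, a set $T$ of size $k-ur$, and a set $O$ of size $r\sigma$. In round $s\in[u]$, the group $G_s$ is faulty and the other $d$ of these nodes are the helpers.

Before it becomes faulty, a node $h\in G_{v+1}$ has read sets $R_1,\dots,R_v$ of its initial content. Choose $J$ as in (3), and erase $a$ positions of $h$, as many as possible of them outside $\bigcup_{j\in J}R_j$. The resulting history does not depend on the file. Record the following data:

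- for each such $h$, its survivors, its initial packets in $\bigcup_{j\in J}R_j$, and its broadcasts in the rounds $[v]\setminus J$, which by (3) are at most $\alpha-\delta_v$ packets;
- the contents of $T$, which are $(k-ur)\alpha$ packets;
- all broadcasts of $O$, which are $ur\sigma\beta$ packets.

By induction on $s$, the record determines all broadcasts of round $s$, and hence the new contents of $G_s$. Indeed, the broadcasts of earlier groups are functions of their new contents, and all other broadcasts are recorded or are functions of recorded packets.

The record thus determines the final contents of the $k$ nodes in $T\cup G_1\cup\dots\cup G_u$, and so the file. Its length is therefore at least $M$. ∎

If (3) holds with $\delta_v=a-(v\beta-x)^+$, take $u$ to be the number of $v<g$ with $\delta_v>\sigma\beta$. Then (1) gives $M\le M(x)$. All the choices below scale with $\xi$, so they bound $C(L)$. For $J=[j]$, the left side of (3) is at least

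$$a-(jL-\alpha_1)^+-(v-j)\beta.\tag{4}$$

*Theorem 1.* Let $L<L^*$. Taking $j=\min\{v,1\}$ in (4) gives $C(L)\le M(x)$ with $x=\beta-(L-\alpha_1)^+$. Since $\beta-x<\min\{\beta,\theta\}$, the term $v=1$ of the first sum in (1) is strictly smaller than it is for $x=0$. No term is larger. Hence $C(L)<M^*$.

*Theorem 3.* Taking $j=v$ and $L=\beta$ gives $C(\beta)\le M(\alpha_1)$. This holds for all $n$ and $r$.

*Theorem 4.* Taking $j=v$ allows $\delta_v=a$ for all $v<g$. Hence $C(L)\le k\alpha-k\theta=k(\alpha_1+\sigma\beta)$.

*Theorem 2.* If $\kappa=0$, take $J=\emptyset$. Otherwise we use a standard averaging argument. Put

$$\varepsilon=(1-p)^\kappa-(1-\rho)>0,\qquad v_0=\Big\lceil\tbinom\kappa2\big/\varepsilon\Big\rceil.$$

Let $v\ge\max\{v_0,1\}$, and let $f_i$ be the fraction of the sets $R_1,\dots,R_v$ that miss position $i$. The mean of the $f_i$ is at least $1-p$.

Draw $\kappa$ indices from $[v]$ independently and uniformly. The expected fraction of positions missed by all the drawn sets is the mean of the $f_i^\kappa$. By convexity, it is at least $(1-p)^\kappa$. An index is repeated with probability at most $\binom\kappa2/v\le\varepsilon$. Hence some $\kappa$ sets with distinct indices together miss at least $(1-\rho)\alpha=a$ positions, and (3) holds with $\delta_v=a-(v-\kappa)^+\beta$.

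For the remaining $v$, the choice $J=\emptyset$ falls short of this value by at most $\kappa\beta$, and by nothing if $v=0$. Lemma 3 gives $C(p\alpha)\le M(\kappa\beta)+\kappa v_0r\beta$. Take $B=\kappa v_0$, which is zero for $\kappa=1$.

*Remark 1.* Use the schedule of Lemma 3 with $u=\min\{g,\lfloor\theta/\beta\rfloor+1\}\ge2$. With every $J$ empty, the record has exactly $M^*$ packets, whatever the erased sets are.

Fix $h\in G_2$. In the record, we may replace its first broadcast by the packets that it read in round 1 and lost in round 2. If there are fewer than $\beta$ of these, the record is shorter than the file and reconstruction fails. Their expected number is at most $(1-\rho)L$, so Markov's inequality gives the claim. ∎

### C. Proof of Lemma 1

List the rounds in which members of $X$ enter. Assign each member of $X$ to the earliest listed round in which it is faulty, and discard the rounds with no assigned node. Number the remaining rounds $1,\dots,m$ in time order, so that $m\le k$.

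Let $X_s$ be the set assigned to round $s$, and let $u_s=|X_s|\le r$. The faulty sets of these rounds are distinct, because a member of $X_s$ is not faulty in any earlier listed round.

Say that $h$ *pays* in round $s$ if it is a helper of that round and lies outside $T\cup X_1\cup\dots\cup X_s$. Such a node has not yet entered, so F3 applies to it. The nodes of $X_s$ are not helpers in round $s$. Hence the number of paying nodes is at least

$$d-|T|-u_1-\dots-u_{s-1}=d-k+u_s+\dots+u_m.\tag{5}$$

Fix $h\notin T$. Let $J_h$ be the set of rounds in which it pays, and let $v=|J_h|$. Let $\gamma_h$ be the number of vertices of $\Gamma$ stored or broadcast by $h$. Suppose that in exactly $j$ of the rounds in $J_h$, all packets read by $h$ lie in $\Gamma$. Then $\Gamma$ contains stored packets of $h$ in at least $\alpha-I_j$ different positions. By F3, it also contains $(v-j)\beta$ broadcast packets of $h$.

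The sequence $\omega_s$ is nonincreasing and at most $\beta$. If $h\notin X$, then R3 gives

$$\gamma_h\ge\omega_1+\dots+\omega_v\ge\sum_{s\in J_h}\omega_s.\tag{6}$$

If $h\in X_t$, then F2, R2 and R1 give

$$\gamma_h\ge\max\{\alpha_1,\alpha-I_j\}+(v-j)\beta\ge\alpha-\delta_j+(v-j)\beta\ge\alpha-\delta_v.$$

Here $J_h\subseteq[t-1]$. Also $\delta_{s-1}-\delta_s\le\omega_s$ for all $s$, so $\delta_v\le\delta_{t-1}+\omega_{v+1}+\dots+\omega_{t-1}$. Therefore

$$\gamma_h\ge\alpha-\delta_{t-1}-\sum_{s<t}\omega_s+\sum_{s\in J_h}\omega_s.\tag{7}$$

Sum (6) and (7) over all $h\notin T$, and add the $|T|\alpha$ vertices given by F1. By (5), the coefficient of $\omega_s$ is at least $d-k+u_s$, which is at least $\sigma u_s$. Thus

$$|\Gamma|\ge k\alpha-\sum_{s=1}^m u_s(\delta_{s-1}-\sigma\omega_s)\ge k\alpha-\sum_{s=1}^m u_s(\delta_{s-1}-\sigma\beta)^+,$$

where the last step uses $\sigma\ge1$. The factors $(\delta_{s-1}-\sigma\beta)^+$ are nonnegative and nonincreasing, while $u_s\le r$ and $\sum_su_s\le gr$. The last sum is therefore at most $r\sum_{v<g}(\delta_v-\sigma\beta)^+$. ∎

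### D. Achievability in Theorem 1(i), (ii) and Theorems 2 and 4

#### 1) A sufficient condition for file size $M(x)$

Let $x$ be an integer with $0\le x\le\min\{L,\alpha_1\}$. Put

$$w=\lfloor(a+x)/\beta\rfloor,\qquad\mu_v=\max\{a+x-v\beta,\ \beta\}.$$

Then $\mu_v=a+x-v\beta$ for $v<w$, and $\mu_v=\beta$ for $v\ge w$. Also $w\beta>x$, since $a\ge\beta$. We claim that $M(x)$ is achievable if

$$I_v\le\mu_v\quad\text{for }x/\beta<v\le k,\tag{8}$$

$$x+\sum_{v=w}^kI_v\le\alpha_1.\tag{9}$$

Set $\delta_v=\max\{a-(v\beta-x)^+,\ \min\{\beta,I_v\}\}$, so that $\delta_0=a$. Both sequences inside the maximum are nonincreasing with steps of at most $\beta$, which gives R1. If $v\beta\le x$, then $\delta_v=a$. Otherwise, (8) gives $\delta_v\ge I_v$. This proves R2.

For R3 there are three cases.

- If $v\beta\le x$, then $v\beta\le L\le\alpha-I_v$.
- If $x/\beta<v<w$, then (8) gives $\alpha-I_v\ge\alpha_1-x+v\beta\ge v\beta$.
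- If $v\ge w$, use $\delta_w\le a+x-w\beta+I_w$, and $\delta_s\le I_s$ for $s>w$. Together with (9), these give
$$\omega_1+\dots+\omega_v\le w\beta+\sum_{s=w}^{v-1}\delta_s\le a+x+\sum_{s=w}^{v-1}I_s\le\alpha-I_v.$$

Since $\sigma\ge1$, we have $(\delta_v-\sigma\beta)^+=(\theta-(v\beta-x)^+)^+$. Lemma 1 and Proposition 1 now prove the claim.

Below we use the sets of Lemma 2. Scaling the parameters by $\xi$ leaves $c$ unchanged, so $c/\beta$ and $kc/\alpha$ can be made as small as needed.

#### 2) Theorem 1(i)

Put $L=L^*$, $b=\min\{\beta,\theta\}$, $x=\beta-b$ and $y=\alpha-L^*=a-b$. Then $M(x)=M^*$, because either $x=0$, or $v\beta-x\ge\theta$ for all $v\ge1$. Moreover,

$$y\ge\beta,\qquad w\ge2,\qquad\mu_v=\max\{y-(v-1)\beta,\ \beta\},\qquad I_1=y=\mu_1.$$

Condition (i) gives $\tau=y/\alpha\le1/2$ and $\alpha_1-x=L^*-\beta\ge0$.

Take $\Lambda=1.05$ and $\lambda=\Lambda\tau\le0.525$. We show that

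$$\alpha\lambda^v\le0.89\,\mu_v\qquad(v\ge2).\tag{10}$$

For $v\ge3$, we have $y\le v\mu_v$, so $\alpha\lambda^v=y\Lambda^v\tau^{v-1}\le2v(0.525)^v\mu_v\le0.87\mu_v$.

For $v=2$, it suffices to show $y\tau\le0.8\mu_2$, since $0.8\Lambda^2=0.882$. Note that $\tau\le y/(y+3\beta)$.

- If $y\le2\beta$, then $\tau\le2/5$ and $y\le2\mu_2$.
- If $2\beta\le y\le6\beta$, then $y^2/(y+3\beta)\le0.8(y-\beta)$, because this is equivalent to $(y-2\beta)(y-6\beta)\le0$.
- If $y\ge6\beta$, then $y/2\le0.8(y-\beta)$.

This proves (10).

Scale so that $c\le\beta/10$ and $kc\le\alpha/50$. Then (10) and Lemma 2 give (8). They also give

$$\sum_{v=w}^kI_v\le\frac{0.89\beta}{0.475}+kc\le1.88\beta+0.04L^*\le L^*-\beta,$$

where we used $\alpha\le 2L^*$ and $3\beta\le L^*$. This is (9).

#### 3) Theorem 1(ii) and Theorem 2

Fix $\tau_0\in(0,1)$ and an integer $j\ge1$ with $\tau_0^j<1-\rho$. Suppose that $\tau\le\tau_0$ and $x\le j\beta$. Choose $\Lambda>1$ so that $\lambda=\Lambda\tau_0$ satisfies $\eta:=1-\rho-\lambda^j>0$.

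Let $R=\alpha/\beta$ be sufficiently large in terms of $\rho$, $\tau_0$ and $j$. Then

$$x\le\min\{L,\alpha_1\},\qquad w\ge j,\qquad R\lambda^{\eta R-1}\le\frac12,\qquad j+\frac1{2(1-\lambda)}\le\frac{\rho R}2.$$

Let $v\ge j$. If $v+1\le\eta R$, then $\alpha\lambda^v\le a-\eta\alpha\le a-(v+1)\beta$. Otherwise, $\alpha\lambda^v\le\beta R\lambda^{\eta R-1}\le\beta/2$. In both cases $\alpha\lambda^v\le\mu_v-\beta/2$.

Scale so that $c\le\beta/2$ and $kc\le\alpha_1/2$. Then $I_v\le\mu_v$ for $j\le v\le k$. Condition (9) holds because

$$x+\sum_{v=w}^kI_v\le j\beta+\frac{\beta}{2(1-\lambda)}+kc\le\alpha_1.$$

For Theorem 1(ii), take $\tau_0=1-\rho$, $j=2$ and $x=\beta-b$. As in the previous part, $I_1=\mu_1$ and $M(x)=M^*$.

For Theorem 2, take $\tau_0=1-p$, $j=\kappa+1$ and $x=\kappa\beta$. Condition (8) then concerns only $v\ge j$.

#### 4) Theorem 4

Take $\delta_v=a$ for all $v$, so that R1 and R2 hold. For $1\le v\le k$, the number $z=v\beta/\alpha$ lies in $(0,1/2]$. Since $L\ge2\beta$, we have $\tau^v\le\exp(-2z)<1-z$.

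Choose $\Lambda$ close enough to one, and then $\xi$ large enough. Lemma 2 gives $I_v\le\alpha-v\beta$ for all $v\le k$, which implies R3. Lemma 1 and Proposition 1 give the file size $k\alpha-k\theta$. ∎

### E. Achievability in Theorem 3

Use the rule of Section IV-C. Let the nodes $i_1,\dots,i_u$ of $X$ enter in rounds $t_1<\dots<t_u$. Let $O$ be the set of the $n-k=\sigma$ nodes outside $X\cup T$. None of them has entered by round $t_u$.

Fix a lane of size $m$. Until the last step, all packets and positions refer to this lane. Let $\pi_s$ be the position used in round $t_s$. Call $s$ *new* if $\pi_s\notin\{\pi_1,\dots,\pi_{s-1}\}$. Otherwise call $s$ a *repeat*, and let $s'<s$ be the last index with $\pi_{s'}=\pi_s$.

#### 1) Two families of subsets of $\Gamma$

Consider the packets of $\Gamma$ that $i_s$ stored before entering. For each position occurring among them, put the latest such packet in a set $P_s$. By F2, $P_s$ contains the survivors of round $t_s$ that lie in this lane. By F3, it has packets in the positions $\pi_1,\dots,\pi_{s-1}$.

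If $s$ is new, let $Q_s$ consist of the $\sigma$ packets sent by $O$ in round $t_s$.

If $s$ is a repeat, let $W_s$ be the set of nodes other than $i_s$ that fail strictly between $t_{s'}$ and $t_s$. Each $h\in W_s$ contributes to $Q_s$ as follows.

- (a) If $h\in T\cup\{i_{s+1},\dots,i_u\}$, it contributes the packet that it sent in round $t_{s'}$.
- (b) Otherwise, it contributes the packet that it sent in round $t_s$, provided that this packet lies in $\Gamma$. If it does not, the packet is live, and we call $h$ *exceptional*.

By F3, every $Q_s$ is contained in $\Gamma$, and exceptional nodes lie in $\{i_1,\dots,i_{s-1}\}$.

#### 2) The sets are disjoint

The sets $P_s$ belong to different nodes, none of which is in $T$.

A packet of type (a) is overwritten before round $t_s$, so it is not a current packet. In round $t_s$, its node has still not entered and sends a later packet of $\Gamma$ from the same position. Hence it lies in no $P_j$. Any other packet of $Q_s$ belongs to a node of $O$, or was written by a node of $X$ in or after its round of entry. So it lies in no $P_j$ and does not belong to a node of $T$.

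Finally, suppose that a packet lies in both $Q_j$ and $Q_s$, with $j<s$. Then $\pi_j=\pi_s$, so $s$ is a repeat and $j\le s'$. If the packet has type (b) in $Q_s$, it was written after $t_{s'}\ge t_j$, which is impossible for a packet of $Q_j$. If it has type (a) in $Q_s$, then it also has type (a) in $Q_j$. It was therefore overwritten before $t_j\le t_{s'}$, and cannot have been sent in round $t_{s'}$.

#### 3) Their sizes

If $s$ is the $\ell$-th new index, then

$$|Q_s|=\sigma,\qquad|P_s|\ge\ell-1.\tag{11}$$

If $s$ is a repeat, we claim that

$$|Q_s|\ge m-s+1,\qquad|P_s|+|Q_s|\ge m.\tag{12}$$

By property P, the set $W_s\setminus\{i_{s'}\}$ has at least $m-1$ nodes. At most $s-2$ of them are exceptional, which gives the first inequality.

Property P also shows that, after round $t_s$, the $m-1$ positions other than $\pi_s$ are held by distinct members of $W_s$. A holder that is not exceptional contributes to $Q_s$. An exceptional holder wrote a live packet in its last repair, and that repair used the position it now holds. Node $i_s$ was then a helper that had not entered. By F3, this position is represented in $P_s$. The position $\pi_s=\pi_{s'}$ is also represented in $P_s$. This gives the second inequality.

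#### 4) Counting

Put $s_0=\min\{u,\lfloor\alpha_1/\beta\rfloor+1\}$ and $f_\ell=(m-\sigma-\ell+1)^+$. The sequence $f_\ell$ is nonincreasing. Since $\alpha\ge\alpha_1+\sigma\beta$ and $m\ge\lfloor\alpha/\beta\rfloor$, we have $m\ge\sigma+s-1$ for $s\le s_0$. By (12), a repeat $s\le s_0$ therefore has $|Q_s|\ge\sigma+f_s$.

Suppose that there are $j$ repeats among $1,\dots,s_0$. Then

$$\sum_{s\le s_0}|Q_s|\ge s_0\sigma+\sum_{\ell=s_0-j+1}^{s_0}f_\ell.$$

The new indices $s>s_0$ have distinct ranks $\ell$ with $s_0-j<\ell\le u$, and $\sigma+\ell-1\ge m-f_\ell$. So (11) and (12) give

$$\sum_{s>s_0}(|P_s|+|Q_s|)\ge(u-s_0)m-\sum_{\ell=s_0-j+1}^{u}f_\ell.$$

The two right-hand sides add up to $s_0\sigma+\sum_{s=s_0+1}^u\min\{m,\sigma+s-1\}$.

Now sum over the $\beta$ lanes. Their sizes differ by at most one, so for any integer $z$ the values $\min\{m,z\}$ add up to $\min\{\alpha,z\beta\}$. For each $s\le s_0$, the sets $P_s$ have not yet been counted, and over all lanes they contain the $\alpha_1$ survivors of $i_s$. Adding these and the packets given by F1, we obtain

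$$|\Gamma|\ge(k-u)\alpha+s_0(\alpha_1+\sigma\beta)+\sum_{s=s_0+1}^u\min\{\alpha,(\sigma+s-1)\beta\}.$$

We have $(s-1)\beta\le\alpha_1$ for $s\le s_0$, and $(s-1)\beta>\alpha_1$ for $s_0<s\le u$. A term-by-term comparison with (2) gives $|\Gamma|\ge M(\alpha_1)$. Proposition 1 completes the proof. ∎
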